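# Finding a Common Cholesky Pivot Order for a Symmetric Indefinite Matrix and Its Rank-One Update Is NP-Hard

Claude

*Autonomous unpublished manuscript*

**Abstract.** Escobedo (2022) showed that exact LU and Cholesky factorizations can be updated after a rank-one modification in $O(n^2)$ integer-preserving operations, assuming that no pivot vanishes. The method factors the old and new matrices in the same pivot order. This paper examines how far it can be extended by choosing that order well. Deciding whether a symmetric indefinite matrix and its symmetric rank-one update share an order of nonzero diagonal pivots is shown to be NP-complete, even if a valid order for each matrix is supplied. Finding a common order is also NP-hard for LU factorization with row exchanges only. For unsymmetric matrices with diagonal pivoting, it is NP-complete to decide whether the updated matrix can be factored at all. These problems take time $2^{\Theta(n)}$ under the exponential time hypothesis, already for input entries in $\{0,\pm1\}$. In contrast, if rows and columns may be permuted independently and the new order need not suit the old matrix, every nonsingular update can be performed in $O(n^2)$ integer-preserving operations.

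## 1. Introduction

Nonlinear programming solvers often modify a factored matrix by a term of rank one. The matrices involved need not be definite: KKT matrices are indefinite, and the symmetric rank-one formula does not preserve definiteness. A pivot order that works before an update can therefore produce a zero pivot after it, although both matrices are nonsingular.

This possibility matters for exact methods, which are meant to work when floating-point methods do not. The roundoff-error-free rank-one update (REF-ROU) of Escobedo (2022) reconstructs the exact factors of $\hat A=A+\mathbf v\mathbf w^T$ from those of $A$ in $O(n^2)$ operations. Nonzero pivots are assumed there as a simplification. Other zero divisors that arise during the update are handled by exchanging adjacent rows or columns in the factorization of $A$, so the two matrices always end up factored in the same order. A natural extension would remove zero pivots in the same way, whenever some order permits it.

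This paper shows that, for Cholesky factorizations, no such extension runs in polynomial time unless P = NP. It makes four contributions.

1. Deciding whether symmetric matrices $A$ and $A+\mathbf v\mathbf v^T$ have a common order of nonzero diagonal pivots is NP-complete (Theorem 1).
2. For unsymmetric matrices with diagonal pivoting, deciding whether the updated matrix alone can be factored is NP-complete (Theorem 2). This limits every update method that pivots on the diagonal, including refactorization.
3. Deciding whether $A$ and $A+\mathbf v\mathbf w^T$ have a common row order is NP-complete, even for triangular $A$ (Theorem 3).
4. With independent row and column permutations, and no common order required, an integer-preserving $O(n^2)$ update exists for every nonsingular $\hat A$ (Theorem 4).

Section 2 gives definitions and reviews earlier work. Section 3 derives the tools for the reductions, which are presented in Section 4. Section 5 gives the algorithm, and Section 6 states what remains open.

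## 2. Background

Write $[k]=\{1,\dots,k\}$. Let $M[I,J]$ be the submatrix of $M$ with rows $I$ and columns $J$, let $M[I]=M[I,I]$, and let $\mathbf e_y$ be the unit vector of index $y$. The empty matrix has determinant 1.

Call $M$ *regular* if all its leading principal minors are nonzero. A nonsingular matrix has an LU factorization exactly when it is regular. As in Escobedo (2022), a Cholesky factorization may have pivots of either sign, so every regular symmetric matrix has one.

An order of the indices, with permutation matrix $P$, is *valid* for $M$ if $PMP^T$ is regular. Equivalently, $\det M[I]\ne0$ for every prefix $I$ of the order.

### 2.1. The Roundoff-error-free Factorization

For a regular integer matrix $M$, put
$$m^{(k)}_{i,j}=\det M\big[[k]\cup\{i\},[k]\cup\{j\}\big]\quad(i,j>k),\qquad \rho^{(k)}=\det M\big[[k]\big].$$
The factorization REF-LU($M$) consists of the integers $l_{i,k}=m^{(k-1)}_{i,k}$ and $u_{k,j}=m^{(k-1)}_{k,j}$. Sylvester's identity gives
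$$\rho^{(k-1)}m^{(k)}_{i,j}=\rho^{(k)}m^{(k-1)}_{i,j}-l_{i,k}u_{k,j},\tag{1}$$
and so the factorization is computable in polynomial time (Edmonds 1967, Bareiss 1968). Supplying REF-LU($A$) with the input therefore affects none of the hardness results below.

### 2.2. Pivot Orders and Factorization Updates

The update of Bennett (1965) keeps the pivot order fixed. Fletcher and Matthews (1985) and Stange et al. (2007) give floating-point LU updates that change it. Sorensen (1977) updates symmetric indefinite factorizations by allowing $2\times2$ pivots. Every order is valid for a definite or quasidefinite matrix (Vanderbei 1995).

A common order need not exist, even with independent row and column permutations. Take $1\le k<n$, $A=kI_n$ and $\hat A=kI_n-\mathbf 1\mathbf 1^T$. Both are nonsingular. Every nonsingular $k\times k$ submatrix of $A$ is principal, and every principal $k\times k$ submatrix of $\hat A$ is singular.

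Earlier hardness results for pivoting concern the quality of an order, such as fill (Yannakakis 1981) or entry growth (Shah and Urschel 2026). Chandrasekaran et al. (1982) proved that detecting a zero principal minor is NP-complete. That result concerns whether *every* order is valid, whereas this paper asks whether *some* order is.

For one symmetric matrix over $\mathbb F_2$, the latter question is tractable by the theory of Hannenhalli and Pevzner (1999); see Cooper and Davis (2016) for the matrix formulation. That theory identifies an isolated block with zero diagonal as the obstruction to continuing an elimination. The same obstruction represents an unsatisfied clause below. To our knowledge, Theorems 1–3 are new.

## 3. Theoretical Insights

If $M[K]$ is nonsingular, let $M/K$ be its Schur complement in $M$. Recall that
$$\det M[K\cup R]=\det M[K]\,\det (M/K)[R]$$
for $R$ disjoint from $K$. Thus an index can be the next pivot exactly when its diagonal entry in $M/K$ is nonzero.

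If a row of $M$ equals a combination of the rows in $K$ plus a vector that vanishes on $K$, then the corresponding row of $M/K$ is that vector. The same holds for columns. The next two lemmas are standard.

**Lemma 1.** *Let $\hat A=A+\mathbf v\mathbf w^T$, let $A[K]$ be nonsingular, and put $\alpha=1+\mathbf w_K^TA[K]^{-1}\mathbf v_K$. Then $\det\hat A[K]=\alpha\det A[K]$. If $A$ is symmetric, $\mathbf w=\mathbf v$ and $\alpha\ne0$, then*
$$\hat A/K=A/K+\mathbf v'\mathbf v'^T/\alpha,\qquad v'_y=v_y-A[y,K]A[K]^{-1}\mathbf v_K.$$

PROOF. In $\begin{bmatrix}A&\mathbf v\\-\mathbf w^T&1\end{bmatrix}$, eliminate the last index and the set $K$ in the two possible orders, and compare the results. □

Say that $b$ is *pendant at* $t\neq b$ if the only nonzero entries in row $b$ and column $b$ are $M[b,t]=\pm1$ and $M[t,b]=\pm1$.

**Lemma 2.** *If $b$ is pendant at $t$ and $t,b\in I$, then $\det M[I]=\pm\det M[I\setminus\{t,b\}]$.*

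PROOF. Expand along row $b$ and then along column $b$. □

### 3.1. Matrices That Encode a Formula

Let $\Phi$ be a 3SAT instance with variables $x_1,\dots,x_p$ and clauses $C_1,\dots,C_q$. Each clause consists of one to three literals on distinct variables. Use the following $n=4p+2q+1$ indices:
$$c_0,\dots,c_p;\qquad x_i,\ \bar x_i,\ g_i\quad(i\in[p]);\qquad t_j,\ b_j\quad(j\in[q]).$$

A matrix $M$ on these indices *encodes* $\Phi$ if it has three properties.

- **(E1)** Its restriction to the $c_i$ and the literals is symmetric. Up to symmetry, the nonzero entries of this restriction are $M[c_0,c_0]=1$ and, for both literals $\lambda$ of each variable $i$, $M[\lambda,c_{i-1}]=1$ and $M[\lambda,c_i]=-1$.
- **(E2)** Rows $x_i$ and $\bar x_i$ differ by $\pm\mathbf e_{g_i}^T$, and columns $x_i$ and $\bar x_i$ differ by $\pm\mathbf e_{g_i}$.
- **(E3)** Row $t_j$ is $\mathbf e_{b_j}^T$ plus the sum of the rows of the literals in $C_j$. Moreover, $b_j$ is pendant at $t_j$.

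A *chain* is a sequence
$$K=(c_0,\ell_1,c_1,\dots,\ell_p,c_p),\qquad \ell_i\in\{x_i,\bar x_i\}.$$
Let $K_h$ consist of its first $h$ terms. The *assignment of $K$* makes each $\ell_i$ false and its complement $\bar\ell_i$ true.

By (E1), $M[K]=\Lambda\,\mathrm{diag}(1,-1,\dots,1)\,\Lambda^T$, where $\Lambda$ is lower bidiagonal with ones on both diagonals. Hence $\det M[K_h]=\pm1$ for all $h$.

The *signal* of a vector $\boldsymbol\beta$ indexed by $K$ is its forward substitution vector $\boldsymbol\sigma=\Lambda^{-1}\boldsymbol\beta$. Thus $\sigma_1=\beta_1$ and $\sigma_r=\beta_r-\sigma_{r-1}$. If row $y$ and column $y$, restricted to $K$, have signals $\boldsymbol\sigma$ and $\boldsymbol\sigma'$, then for $y\notin K_h$,
$$(M/K_h)[y,y]=M[y,y]-\sum_{r=1}^h(-1)^{r-1}\sigma_r\sigma'_r.\tag{2}$$

**Lemma 3.** *Let $M$ encode $\Phi$, and let $K$ be a chain.*

(a) *Let $0\le h\le2p$. Among the remaining $c_i$ and literals, those with a nonzero diagonal entry in $M/K_h$ are $c_k$ alone if $h=2k$, and the two literals of variable $k$ if $h=2k-1$.*

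(b) *In $S=M/K$, each $\bar\ell_i$ is pendant at $g_i$ and each $b_j$ is pendant at $t_j$. Also $S[t_j,t_j]=0$, and $S[t_j,g_i]=\pm1$ whenever $\bar\ell_i\in C_j$.*

(c) *If a valid order for $M$ begins with $K$, then the assignment of $K$ satisfies $\Phi$.*

PROOF. (a) The row of a literal of variable $i$ restricts to $\mathbf e_{2i-1}-\mathbf e_{2i+1}$ on $K$. Its signal is
$$\mathbf e_{2i-1}-\mathbf e_{2i}.\tag{3}$$
By (2), its diagonal entry is $-1$ if $h=2i-1$ and is zero otherwise.

For $k\ge1$, row $c_k$ vanishes on $K_h$ if $h<2k$, and it restricts to $-\mathbf e_{2k}$ if $h=2k$. Its diagonal entry is accordingly 0 or 1. Finally, $M[c_0,c_0]=1$.

(b) By (E2), row and column $\bar\ell_i$ of $S$ are signed unit vectors at $g_i$. Row and column $b_j$ vanish on $K$, so they are unchanged. By (E3), row $t_j$ of $S$ is $\mathbf e_{b_j}^T$ plus the rows of $S$ of the true literals in $C_j$. These facts give all the assertions.

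(c) Suppose every literal of $C_j$ lies in $K$. Let $I$ be the shortest prefix that contains $t_j$ or $b_j$. Then $I$ contains $K$ and exactly one of these two indices. If it contains $b_j$, that row of $M[I]$ is zero. If it contains $t_j$, that row of $M[I]$ is a sum of other rows, by (E3). In both cases $M[I]$ is singular. □

### 3.2. Completing a Chain

Suppose that the assignment of $K$ satisfies $\Phi$, and assign each clause to one of its true literals. The *completion* of $K$ is obtained by appending the following indices, for $i=1,\dots,p$ in turn:

1. the index $g_i$;
2. the indices $t_j,b_j$, in that order, for each clause $C_j$ assigned to $\bar\ell_i$;
3. the index $\bar\ell_i$.

Every prefix that contains $K$ is the union of $K$, some complete pairs $\{g_i,\bar\ell_i\}$ and $\{t_j,b_j\}$, and a set $R$ of the form
$$\emptyset,\qquad\{g_i\},\qquad\text{or}\qquad\{g_i,t_j\}\ \text{ with }\bar\ell_i\in C_j.\tag{4}$$
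By Lemmas 2 and 3(b), its minor is $\pm\det S[R]$. Checking the completion therefore requires only determinants of order at most two.

## 4. Hardness of Pivot Selection

All three problems in this section belong to NP, because a proposed order can be checked by computing its leading minors.

### 4.1. Cholesky Updates

**Theorem 1.** *Given a symmetric integer matrix $A$ and an integer vector $\mathbf v$, it is NP-complete to decide whether some order is valid for both $A$ and $\hat A=A+\mathbf v\mathbf v^T$. This remains true under all of the following conditions:*

- *$A$ has entries in $\{0,\pm1\}$, and $\mathbf v$ has entries in $\{0,1\}$.*
- *A valid order for $A$ and a valid order for $\hat A$ are supplied.*
- *If a common valid order exists, then there is one in which all leading principal minors of both matrices have absolute value at most 7.*

PROOF. Let $A$ be the symmetric matrix whose entries are given by (E1) and by
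$$A[\bar x_i,g_i]=1,\qquad A[g_i,g_i]=-1,\qquad A[t_j,b_j]=1,$$
$$A[t_j,y]=\sum_{\lambda\in C_j}A[\lambda,y]\qquad\text{for } y\in\{c_0,\dots,c_p,g_1,\dots,g_p\}.$$
All entries not determined by these rules and symmetry are zero. The matrix encodes $\Phi$. Its entries lie in $\{0,\pm1\}$, since the variables of a clause are distinct. Let $\mathbf v$ be the indicator vector of
$$\{c_p\}\cup\{g_1,\dots,g_p\}\cup\{t_1,\dots,t_q\}.$$

First, we compute two families of diagonal entries along a chain. The signal of $t_j$ is the sum of the vectors (3) over the variables of $C_j$. Hence
$$(A/K_h)[t_j,t_j]=\begin{cases}-1&\text{if }h=2i-1\text{ for a variable $i$ of }C_j,\\0&\text{otherwise.}\end{cases}\tag{5}$$
Put $\varepsilon_i=1$ if $\ell_i=\bar x_i$, and $\varepsilon_i=0$ otherwise. The signal of $g_i$ is zero before position $2i$ and equals $(-1)^r\varepsilon_i$ at each position $r\ge2i$. Hence
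$$(A/K_h)[g_i,g_i]=\begin{cases}-1+\varepsilon_i&\text{if $h$ is even and }h\ge2i,\\-1&\text{otherwise.}\end{cases}\tag{6}$$

*A common order yields a satisfying assignment.* For $h\le2p$, the vector $\mathbf v$ vanishes on $K_h$. Lemma 1 gives
$$(\hat A/K_h)[y,y]=(A/K_h)[y,y]+v_y^2.$$
By (5) and (6), the candidate pivots of $t_j$ or $g_i$ in $A$ and $\hat A$ form the pair $(0,1)$ or the pair $(-1,0)$. None of these indices can come next in a common order. Nor can any $b_j$, whose pivot is zero.

By Lemma 3(a) and induction on $h$, every common valid order begins with a chain. Its assignment satisfies $\Phi$ by Lemma 3(c).

*A satisfying assignment yields a common order.* Let $K$ be its chain. The two matrices agree on $K_h$ for $h\le2p$. The signal of $\mathbf v_K$ is $\mathbf e_{2p+1}$, so Lemma 1 applies to $K$ with $\alpha=2$. Thus
$$\det\hat A[K]=\pm2,\qquad \hat S:=\hat A/K=S+\tfrac12\mathbf v'\mathbf v'^T,\qquad S=A/K.$$
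Here $v'_y$ is $v_y$ minus the last entry of the signal of $y$. Explicitly,
$$v'_{\bar\ell_i}=v'_{b_j}=0,\qquad v'_{t_j}=1,\qquad v'_{g_i}=\zeta_i:=1+\varepsilon_i\in\{1,2\}.$$

The pendant pairs of Lemma 3(b) are therefore also pendant in $\hat S$, and it suffices to check the sets (4). Writing $s=S[t_j,g_i]=\pm1$, the two blocks on $(g_i,t_j)$ are
$$\begin{bmatrix}-1&s\\s&0\end{bmatrix},\qquad\begin{bmatrix}-1+\zeta_i^2/2&s+\zeta_i/2\\s+\zeta_i/2&1/2\end{bmatrix}.$$
Up to sign, the minors along the completion are as follows.

| $R$ | Minor of $A$ | Minor of $\hat A$ |
|---|---|---|
| $\emptyset$ | $1$ | $2$ |
| $\{g_i\}$ | $1$ | $2-\zeta_i^2$ |
| $\{g_i,t_j\}$ | $1$ | $3+2s\zeta_i$ |

All are nonzero and have absolute value at most 7.

*Each matrix has a valid order, whether or not $\Phi$ is satisfiable.* Start from any chain, followed by $g_1,\bar\ell_1,\dots,g_p,\bar\ell_p$. Every prefix of this sequence has a nonzero minor in both matrices, because the first two rows of the table hold for every chain.

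For $A$, insert each pair $t_j,b_j$ between $c_{i-1}$ and $\ell_i$, where $i$ is a variable of $C_j$. The result is valid by (5) and Lemma 2.

For $\hat A$, place all the pairs $t_j,b_j$ at the beginning. The result is valid because $\hat A[t_j,t_j]=1$ and $b_j$ is pendant at $t_j$ in $\hat A$. □

It follows that, unless P = NP, no polynomial-time procedure can always permute the old Cholesky factorization so that the update has nonzero pivots whenever such a permutation exists.

The difficulty does not come from tiny pivots. Pivots of ordinary Gaussian elimination are ratios of consecutive leading minors. For a satisfiable formula, their magnitudes can all be kept in $[1/7,7]$ in both matrices. For an unsatisfiable formula, every order meets an exact zero.

### 4.2. Numerical Example

Take one variable $x$ and the clauses $C_1=\{x\}$ and $C_2=\{\bar x\}$. With indices listed as $c_0,x,\bar x,c_1,g,t_1,b_1,t_2,b_2$, the construction gives
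$$A=\begin{bmatrix}
1&1&1&0&0&1&0&1&0\\
1&0&0&-1&0&0&0&0&0\\
1&0&0&-1&1&0&0&0&0\\
0&-1&-1&0&0&-1&0&-1&0\\
0&0&1&0&-1&0&0&1&0\\
1&0&0&-1&0&0&1&0&0\\
0&0&0&0&0&1&0&0&0\\
1&0&0&-1&1&0&0&0&1\\
0&0&0&0&0&0&0&1&0
\end{bmatrix},\qquad
\mathbf v=\begin{bmatrix}0\\0\\0\\1\\1\\1\\0\\1\\0\end{bmatrix}.$$

The first common pivot must be $c_0$, and the second must be $x$ or $\bar x$. Choosing $x$ isolates the block $\begin{bmatrix}0&1\\1&0\end{bmatrix}$ on $t_1,b_1$ in the Schur complement of $A$. Choosing $\bar x$ isolates the same block on $t_2,b_2$. Hence there is no common order.

If $C_2$ is removed, the completion is $c_0,\bar x,c_1,g,t_1,b_1,x$. Its leading minors are $1,-1,-1,1,1,-1,-1$ for $A$, and $1,-1,-2,-2,-1,2,-2$ for $\hat A$.

### 4.3. LU Updates with Diagonal Pivoting

In Theorem 1, two matrices are needed to keep $t_j$ and $g_i$ from being pivoted early. Without symmetry, one matrix can do this alone.

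**Theorem 2.** *It is NP-complete to decide whether an integer matrix $\hat A$ has a valid order. This remains true if $\det\hat A=\pm1$ and $\hat A$ is given as $A-\mathbf v\mathbf v^T$, where $A$ is regular, both matrices have entries in $\{0,\pm1\}$, and $\mathbf v\in\{0,1\}^n$.*

PROOF. Define $\hat A$ by (E1), (E3) and, for all $i$ and $j$,
$$\hat A[\bar x_i,g_i]=\hat A[g_i,x_i]=\hat A[g_i,t_j]=\hat A[b_j,t_j]=1,$$
$$\hat A[g_i,c_p]=\hat A[c_p,g_i]=-1.$$
All other entries are zero. This matrix encodes $\Phi$.

Let $h\le2p$. The indices $t_j$, $b_j$ and $g_i$ have zero diagonal entries in $\hat A$. Columns $t_j$ and $b_j$ vanish on $K_h$. So does row $g_i$ or column $g_i$, since $K_h$ omits $c_p$ and at least one of $x_i,\bar x_i$. All these diagonal entries therefore remain zero in $\hat A/K_h$. By Lemma 3(a) and (c), every valid order begins with a chain whose assignment satisfies $\Phi$.

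Conversely, let $K$ be any chain and put $S=\hat A/K$. Of row $g_i$ and column $g_i$, one restricts to $-\mathbf e_{2p+1}$ on $K$ and the other to $\mathbf e_{2i}-\mathbf e_{2p+1}$. The first has signal $-\mathbf e_{2p+1}$, and the signal of the second ends in $-2$. Equation (2) gives $S[g_i,g_i]=-2$.

Column $t_j$ vanishes on $K$, so $S[g_i,t_j]=1$. Whenever $\bar\ell_i\in C_j$, the block on $(g_i,t_j)$ is thus
$$\begin{bmatrix}-2&1\\\pm1&0\end{bmatrix}.$$
All sets (4) have nonzero minors. The completion of a satisfying chain is therefore valid. Deleting all pendant pairs also shows that $\det\hat A=\pm1$ for every $\Phi$.

Finally, let $\mathbf v$ be the indicator vector of $\{t_1,\dots,t_q\}$, and put $A=\hat A+\mathbf v\mathbf v^T$. This changes only the entries indexed by two $t$'s, from 0 to 1. By Lemma 2 and the calculation above, the order
$$t_1,b_1,\dots,t_q,b_q,\ K,\ g_1,\bar\ell_1,\dots,g_p,\bar\ell_p$$
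is valid for $A$. Numbering the indices in this order makes $A$ regular. □

### 4.4. LU Updates with Row Exchanges

Row exchanges suffice to factor any one nonsingular matrix. The next reduction shows that choosing them for two matrices is hard. It makes the leading minors of $\hat A$ count the true literals of each clause in turn.

**Theorem 3.** *Given $A$, $\mathbf v$ and $\mathbf w$, it is NP-complete to decide whether some permutation matrix $P$ makes both $PA$ and $P\hat A$ regular, where $\hat A=A+\mathbf v\mathbf w^T$. This remains true if $A$ is unit lower triangular, $\det\hat A=1$, and $A,\mathbf v,\mathbf w$ have entries in $\{0,\pm1\}$. By transposition, the problem with column exchanges is NP-complete as well.*

PROOF. First, we turn $\Phi$ into a recurrence. Given an assignment $\xi_1,\dots,\xi_p\in\{0,1\}$, put $\alpha_0=1$ and $\alpha_i=\alpha_{i-1}+\xi_i$ for $i\le p$. Each later step has the form
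$$\alpha_k=\alpha_{k-1}+\gamma_k\alpha_{r(k)},\qquad\gamma_k=\pm1,\quad0\le r(k)<k,\tag{7}$$
where $\gamma_k$ and $r(k)$ depend only on $\Phi$.

The number of true literals in $C_j$ is
$$N_j=\sum_{x_i\in C_j}(\alpha_i-\alpha_{i-1})+\sum_{\bar x_i\in C_j}(\alpha_0+\alpha_{i-1}-\alpha_i).$$
Process the clauses in turn. If the latest step is $k_0$, first add the terms of this expression that have a plus sign. Next subtract the others, and finally subtract $\alpha_{k_0}$. This takes at most ten steps and ends at $N_j$. If all earlier values are positive, the intermediate values are at least $\alpha_{k_0}>0$.

After the last clause, add $\alpha_0$ and then subtract the value that preceded this addition. Call the last step $m$. Then $\alpha_m=1$ for every assignment. Moreover, all of $\alpha_1,\dots,\alpha_m$ are nonzero exactly when the assignment satisfies $\Phi$.

Second, we realize the recurrence by matrices of order $n=m+p$. Put $\mathbf w=\mathbf e_1+\dots+\mathbf e_m$, and define $A$ and $\mathbf v$ as follows.

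| Row index | Row of $A$, transposed | Entry of $\mathbf v$ |
|---|---|---|
| $i\le p$ | $\mathbf e_i$ | $0$ |
| $p<k\le m$ | $\mathbf e_k-\gamma_k(\mathbf e_1+\dots+\mathbf e_{r(k)})$ | $\gamma_k$ |
| $m+i$, for $i\le p$ | $\mathbf e_i+\mathbf e_{m+i}$ | $1$ |

Call a sequence of at most $m$ rows *scheduled* if each position $i\le p$ holds row $i$ or row $m+i$, and each position $k>p$ holds row $k$. The two choices at position $i$ represent $\xi_i=0$ and $\xi_i=1$.

For a scheduled sequence $I$ of length $k$, the matrix $A[I,[k]]$ is unit lower triangular. By (7), the system with this matrix and right-hand side $\mathbf v_I$ has solution $(\alpha_h-\alpha_{h-1})_{h\le k}$. Lemma 1 yields
$$\det A[I,[k]]=1,\qquad\det\hat A[I,[k]]=\alpha_k.\tag{8}$$

Suppose that $PA$ and $P\hat A$ are regular. Assume inductively that their first $k-1$ rows are scheduled, where $k\le m$. These rows of $A$ vanish in column $k$, so the next row must be nonzero there.

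The only unscheduled candidates are rows $k'$ with $p<k'\le m$ and $r(k')\ge k$. In $\hat A$, the first $k$ entries of such a row all equal $-\gamma_{k'}+\gamma_{k'}=0$, which rules it out. Hence the first $m$ rows are scheduled. By (8), their assignment satisfies $\Phi$.

Conversely, take the scheduled sequence of a satisfying assignment, and append the unused row of each variable $i=1,\dots,p$. The first $m$ minors are nonzero by (8).

Consider the leading block of order $m+i$ in either matrix. For each $h\le i$, column $m+h$ has a single nonzero entry, namely a 1 in row $m+h$. Expanding along these columns leaves, up to row order, a scheduled block of order $m$. Its determinant is 1 in both matrices, because $\alpha_m=1$ for every assignment. All remaining minors are therefore $\pm1$. The same expansion in the original row order gives $\det\hat A=1$. □

**Corollary 1.** *Each problem in Theorems 1–3 can be solved in time $2^n$ times a polynomial in the input length. Under the exponential time hypothesis, none can be solved in time $2^{o(n)}$, even for input entries in $\{0,\pm1\}$.*

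PROOF. Whether the minors of a prefix vanish depends only on its set of indices. Dynamic programming over the $2^n$ subsets gives the upper bound.

Each reduction has $n=O(p+q)$. Under the exponential time hypothesis, 3SAT has no algorithm with running time $2^{o(p+q)}$ (Impagliazzo et al. 2001). □

## 5. An Update That Needs No Common Order

This section shows that the exact LU update remains quadratic once the restrictions of Section 4 are lifted. It applies the adjacent pivot permutations of Escobedo and Moreno-Centeno (2017) to a bordered matrix, rather than to $A$. Their result is restated with a proof for completeness.

**Lemma 4.** *Let $M$ be regular of order $n$. Suppose that exchanging rows $k,k+1$, columns $k,k+1$, or both, leaves the $k$th leading minor nonzero. Then the resulting matrix is regular, and its REF factorization can be obtained from REF-LU($M$) in $O(n)$ integer-preserving operations.*

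PROOF. Row and column $k$ of $(m^{(k-1)}_{i,j})$ are stored. By (1), its column $k+1$ is recovered through the exact divisions
$$m^{(k-1)}_{i,k+1}=\frac{\rho^{(k-1)}l_{i,k+1}+l_{i,k}u_{k,k+1}}{\rho^{(k)}},\qquad i>k.$$
Row $k+1$ is recovered in the same way. Perform the exchanges and read off the new column $k$ of $L$ and row $k$ of $U$. One application of (1) gives the next column and row.

In each earlier column of $L$ or row of $U$, at most two entries change places. Later columns and rows change only by a sign, which is recorded with one bit for each. No leading minor other than the $k$th changes in absolute value. □

**Theorem 4.** *Let $A$ be a regular integer matrix, let $\mathbf v,\mathbf w\in\mathbb Z^n$, and let $\hat A=A+\mathbf v\mathbf w^T$ be nonsingular. From REF-LU($A$), $\mathbf v$ and $\mathbf w$, one can compute permutation matrices $P,Q$ and REF-LU($P\hat AQ$) in $O(n^2)$ integer-preserving operations.*

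PROOF. The matrix
$$M=\begin{bmatrix}A&\mathbf v\\-\mathbf w^T&1\end{bmatrix}$$
is regular, because $\det M=\det\hat A$. Applying (1) to its last row and column extends REF-LU($A$) to REF-LU($M$) in $O(n^2)$ operations.

At any stage, the block of $(m^{(k-1)}_{i,j})$ on positions $k,k+1$ has determinant $\rho^{(k-1)}\rho^{(k+1)}\ne0$. If one of its off-diagonal entries is zero, its second diagonal entry must therefore be nonzero.

First, move the border column to the front. When it is in position $k+1$, exchange columns $k,k+1$ if $m^{(k-1)}_{k,k+1}\ne0$. Otherwise exchange both the rows and the columns.

Second, move the border row to the front by the transposed rule. At $k=1$, the entry tested is the corner entry 1 of $M$. Only the rows are then exchanged, so the border column stays first.

After at most $2n$ applications of Lemma 4, the factored matrix is
$$\begin{bmatrix}1&-\mathbf w^TQ\\P\mathbf v&PAQ\end{bmatrix}.$$
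Its minors that contain the first row and column equal the corresponding minors of $P\hat AQ$. Deleting the first row and column of the factors gives REF-LU($P\hat AQ$). □

Up to sign, every number formed is a minor of $M$, a product of two minors, or a sum of two such products. The algorithm therefore has polynomially bounded bit-lengths and requires no GCD operations.

## 6. Conclusion and Future Work

The nonzero-pivot assumption of the exact rank-one update hides a hard choice. For Cholesky updates, and for LU updates with row exchanges only, finding an order that serves both matrices is NP-hard. For unsymmetric diagonal pivoting, even factoring the updated matrix is NP-hard. General LU updates need no assumption beyond nonsingularity of $\hat A$, provided that the new order is allowed to be invalid for $A$.

Two cases are not settled here. The first is whether a single *symmetric* integer matrix has a valid order. The second is whether a matrix and its rank-one update have a common order under *independent* row and column permutations. Without the rank restriction, the second problem is NP-complete: pair the matrix of Theorem 2 with the identity, which forces the two permutations to agree.
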